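\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Deterministic Schedules for Multi-Agent Search\\ with Limited Visibility and an Unknown Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search may be called off before its budget is spent. We ask how well one deterministic schedule can serve all possible deadlines when each agent sees only some locations and is on duty in a known set of stages. Detection probabilities depend only on the location, and there are no false alarms. Suppose that by each stage $t$ the schedule must reach a fraction $\rho_t\in[0,1]$ of the best detection probability for deadline $t$. We prove that this is possible on every instance if and only if $\rho_t(1+\rho_s)\le 1$ for all $s<t$, and we construct such a schedule in polynomial time. In particular, the best fraction that can be guaranteed at all deadlines is $(\sqrt5-1)/2\approx0.618$, compared with $1/2$ for the greedy schedule. The condition is forced by an instance with two agents on duty at different stages. The algorithm also applies to any sequence of matroids on a common ground set with nonnegative weights.
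\end{abstract}

\section{Introduction}

Teams of sensors and vehicles are used to look for lost craft, intruders and faults. The members of a team usually cover different regions and work different shifts. The planner seldom knows how long the operation will last, since weather or a more urgent mission can end it. A plan should therefore be good whenever it is stopped.

In the classical theory, which began with Koopman \cite{koopman}, this requirement costs nothing. Consider one agent, a stationary object, searches of unit cost and no false alarms. Always making the search most likely to succeed maximizes the probability of detection at every deadline at once. Such a plan is called uniformly optimal \cite{stone}.

Song and Teneketzis \cite{song} solved the fixed-deadline problem for several agents that all see every location. Ding and Casta\~n\'on \cite{ding} allowed each agent its own budget and its own set of visible locations. For location-dependent detection, they found an optimal allocation by a specialized min-cost flow algorithm. Their objective is evaluated after all budgets are spent. With limited visibility, an allocation that is optimal in this sense can be arbitrarily poor at earlier times, because it may leave the likeliest locations to an agent that reaches them late.

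Several general results bear on this conflict. The greedy schedule achieves $1/2$ of the optimum at every deadline \cite{fisher}. To our knowledge, this is the best previous deterministic guarantee for general budgets and shifts. The online matching algorithm of Aggarwal et al.\ \cite{aggarwal} gives a randomized schedule that achieves $1-1/e$ at each deadline in expectation, but none of its realizations need be that good at all deadlines. If every agent is on duty at every stage, the problem is a case of incremental submodular maximization under a cardinality constraint, for which Bienkowski et al.\ \cite{bienkowski} obtain the fraction $1/1.373$. That reduction needs interchangeable stages, so it does not cover unequal budgets or shifts.

Our criterion is the one used for robust matchings \cite{hassin} and incremental maximization \cite{bernstein}. Born et al.\ \cite{born} study a cumulative selection problem that they also interpret as matching in a known graph with an unknown number of arrivals, with a different weight structure. The golden ratio is the optimal deterministic ratio for online packet scheduling \cite{vesely}, where future arrivals are unknown. In our problem only the stopping time is unknown.

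In this paper, we determine all the deadline-by-deadline guarantees that a deterministic schedule can offer in the location-dependent model of \cite{ding} with arbitrary known shifts. Fractions $\rho_1,\ldots,\rho_T\in[0,1]$ of the optimal detection probabilities can be guaranteed together exactly when
\begin{equation}
\rho_t(1+\rho_s)\le 1\qquad\text{for all } 1\le s<t\le T. \label{eq:cond}
\end{equation}
Necessity comes from an example with two agents and two locations. The main result is that no larger instance imposes any further restriction. This gives the sharp uniform guarantee $(\sqrt5-1)/2$, and the exact trade-off between a planned deadline and all the others.

Section \ref{sec:form} states the problem, and Section \ref{sec:matroid} recasts it in terms of matroids. Section \ref{sec:alg} presents the algorithm, its running time and its guarantee. Section \ref{sec:limits} shows that the guarantee cannot be improved. Section \ref{sec:ex} works through two examples, and Section \ref{sec:concl} lists open questions. The proofs are in the appendix.

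\section{Formulation of the search problem with an unknown deadline}
\label{sec:form}

A stationary object lies in one of $K$ locations, in location $k$ with prior probability $p_{k0}$. There are $M$ agents, and $\mathcal A$ is the set of pairs $(m,k)$ such that agent $m$ can search location $k$. Every agent and every location occurs in some pair. A search of the correct location $k$ succeeds with probability $\alpha_k\in(0,1]$, independently of other searches. A search of any other location reports nothing.

Time runs in stages $1,\ldots,T$. Agent $m$ has a known nonempty \emph{duty set} $D_m\subseteq\{1,\ldots,T\}$, and may make one search in each stage of $D_m$. Its budget is $N_m=|D_m|$, and $N=\sum_m N_m$. For example, $D_m=\{1,\ldots,N_m\}$ describes agents that start together and work until their budgets run out.

In the \emph{shared} model, as in \cite{ding}, several agents may search one location in the same stage. In the \emph{exclusive} model, as in \cite{song}, they may not. Our statements hold in both models unless one is named.

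A \emph{schedule} $S$ specifies all the searches. Deterministic feedback adds nothing, since the search continues only while every observation is negative. If $S$ makes $u_k(t)$ searches of location $k$ in the first $t$ stages, it detects the object by stage $t$ with probability
\begin{equation}
P_t(S)=\sum_{k=1}^K\sum_{j=1}^{u_k(t)}p_{kj},\quad p_{kj}=p_{k0}(1-\alpha_k)^{j-1}\alpha_k. \label{eq:P}
\end{equation}
A planner who knew that the deadline was $t$ would obtain
\[
F_t=\max_S P_t(S).
\]
In the shared model, this is the problem of \cite{ding} with budgets $|D_m\cap\{1,\ldots,t\}|$.

A \emph{profile} is a vector $\rho\in[0,1]^T$. A schedule \emph{meets} $\rho$ if
\[
P_t(S)\ge\rho_tF_t,\qquad t=1,\ldots,T.
\]
We call $\rho$ \emph{attainable} if every instance with $T$ stages has a schedule that meets it. Our goal is to find all attainable profiles.

\section{A matroid interpretation}
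\label{sec:matroid}

Following \cite{ding}, we treat each term of \eqref{eq:P} as a separate unit of reward. A \emph{task} is a pair $(k,j)$ with $1\le j\le N$. It lies at location $k$ and has weight $p_{kj}$. Write $w(X)$ for the total weight of a set $X$ of tasks.

A set of tasks is \emph{independent for stage $t$} if its members can be assigned to distinct agents that are on duty at $t$ and can access the corresponding locations. In the exclusive model, the tasks must also lie at distinct locations. This defines a matroid for each stage. It is a transversal matroid in the shared model. In the exclusive model, it is a transversal matroid on the locations with each location replaced by $N$ parallel copies.

Labelling the $j$-th search of location $k$ by $(k,j)$ turns a schedule into disjoint sets $I_1,\ldots,I_T$, where $I_t$ is independent for stage $t$ and $P_t(S)=w(I_1\cup\cdots\cup I_t)$. Conversely, any sequence of disjoint independent sets can be executed as a schedule. Since $p_{kj}$ is nonincreasing in $j$, that schedule satisfies
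\begin{equation}
P_t(S)\ge w(I_1\cup\cdots\cup I_t). \label{eq:exec}
\end{equation}
From now on we represent schedules by such sequences.

\subsection{Nested optima and diminishing returns}

We will need optimal continuations of a partly executed schedule. For this purpose, a \emph{resource} is either a stage or a task. A stage stands for its matroid. A task $e$ stands for the matroid whose only nonempty independent set is $\{e\}$, so having it as a resource means that $e$ is already done. We write $(s,t]$ for the set of stages $s+1,\ldots,t$.

For a set $U$ of resources, consider all unions of one independent set from each member of $U$. By the matroid union theorem \cite[Ch.~42]{schrijver}, these are the independent sets of a matroid with rank function
\begin{equation}
\rk_U(B)=\min_{C\subseteq B}\Big(|B\setminus C|+\sum_{i\in U}\rk_i(C)\Big). \label{eq:union}
\end{equation}
Independence can be tested, and a decomposition found, in polynomial time.

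Order the tasks by nonincreasing weight, breaking ties by smaller $j$ and then smaller $k$. Let $J(U)$ be the basis of the union matroid that is chosen greedily in this order. It has maximum weight, which we denote by $v(U)$. In particular, $F_t=v((0,t])$. If $X$ is a set of tasks, then $J(X\cup(s,t])$ contains $X$, and its other tasks can be scheduled in the stages $(s,t]$.

\begin{lemma}\label{lem:structure}
(a) If $U\subseteq U'$, then $J(U)\subseteq J(U')$.

(b) The function $v$ is nondecreasing and submodular.
\end{lemma}

These are standard properties of unions of matroids, and the appendix includes a short proof. Part (a) says that added resources never remove a task from the optimal set, although they may change who performs it and when.

\section{Algorithm for search with an unknown deadline}
\label{sec:alg}

The algorithm builds a schedule $S_h$ for stages $1,\ldots,h$, for each $h$ in turn. It forms $S_h$ from an earlier schedule $S_s$ by adding the continuation that is optimal for deadline $h$. If that continuation might do too little by an intermediate stage $t$, the algorithm tries again from $S_t$.

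Three quantities are stored with $S_h$. The set $X_h$ contains the tasks it performs. The number $a_h$ will be a lower bound on $w(X_h)$. The number $r_h$ is an allowance for the loss at later deadlines if the algorithm decides to build on $S_h$.

\vspace{8pt}
\noindent\underline{\texttt{Algorithm}}
\vspace{4pt}

\noindent\textbf{Input:} An instance and a profile $\rho$ satisfying \eqref{eq:cond}.

\noindent\textbf{Output:} A schedule for stages $1,\ldots,T$.

\noindent\textbf{Initialization:} Compute $F_t$ and $\lambda_t=\max_{i\le t}\rho_i$ for all $t$. Let $S_0$ be the empty schedule, $X_0=\emptyset$, and $a_0=r_0=\lambda_0=0$. Set $s=0$.

\noindent\textbf{Step 1:} For $h=1,\ldots,T$, perform round $h$:
\begin{itemize}
\item[a)] For each $t$ with $s<t<h$, compute
\[
G_h(s,t)=v(X_s\cup(s,h])-v(X_s\cup(t,h]).
\]
\item[b)] If some such $t$ satisfies
\begin{equation}
a_s+G_h(s,t)<\rho_tF_t, \label{eq:test}
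\end{equation}
choose one, set $s\leftarrow t$, and go back to a).
\item[c)] Set $\pi(h)=s$ and $X_h=J(X_s\cup(s,h])$. Split $X_h\setminus X_s$ in any way into sets that are independent for stages $s+1,\ldots,h$. Append these sets to $S_s$ to obtain $S_h$.
\item[d)] Set $a_h=F_h-r_s$ and $r_h=\lambda_ha_h$.
\end{itemize}

\noindent\textbf{Step 2:} Return $S_T$.
\vspace{8pt}

The pointer $s$ is kept from one round to the next, so it never decreases. The test \eqref{eq:test} uses the marginal value $G_h(s,t)$ of the stages $(s,t]$, which serves two purposes. When it is large, every optimal continuation does enough by stage $t$. When it is small, it stays small for all later $h$ by Lemma \ref{lem:structure}(b), so these stages can be given over to an early deadline at a bounded cost.

We first state the running time.

\begin{theorem}\label{thm:time}
The algorithm runs in time polynomial in $T$, $N$ and the size of the input. In the shared model, it can be implemented with $O(T^2+TN|\mathcal A|)$ arithmetic operations.
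\end{theorem}

If some agent is on duty in every stage, the bound is $O(TN|\mathcal A|)$. This is the bound for running the algorithm of \cite{ding} once for each deadline.

\begin{theorem}\label{thm:main}
If $\rho$ satisfies \eqref{eq:cond}, the schedule returned by the algorithm meets $\rho$.
\end{theorem}

The difficulty is that $S_t$ need not extend $S_s$. Moving the pointer can therefore discard tasks that earlier tests counted as done. The proof uses Lemma \ref{lem:structure}(a) to show that the allowance covers the weight of all discarded tasks as well.

The proof uses only the matroid structure. Thus, for any $T$ matroids on a common finite ground set with nonnegative weights, and any profile satisfying \eqref{eq:cond}, there are disjoint sets $I_1,\ldots,I_T$, with $I_t$ independent in the $t$-th matroid, such that $w(I_1\cup\cdots\cup I_t)\ge\rho_t\,v((0,t])$ for all $t$.

\section{Limits of deterministic schedules}
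\label{sec:limits}

We now show that the algorithm handles every attainable profile.

\begin{theorem}\label{thm:iff}
A profile is attainable if and only if it satisfies \eqref{eq:cond}. If it does not, there is an instance with two agents, two locations and unit budgets on which no schedule meets it.
\end{theorem}

Let
\[
c=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad c+c^2=1.
\]
Substituting into \eqref{eq:cond} gives two special cases.

\begin{corollary}\label{cor}
(a) The largest fraction that a deterministic schedule can guarantee at all deadlines, over all instances, is $c$.

(b) Fix a planned deadline $t^*$ and $\kappa\in[c,1]$. One can guarantee $\kappa$ at $t^*$, together with $1/\kappa-1$ at every earlier stage and $1/(1+\kappa)$ at every later stage. Given $\kappa$ at $t^*$, the fraction cannot be raised at any other stage.
\end{corollary}

For example, a planner can secure $3/4$ of the optimum at the planned deadline, $1/3$ if the search is cut short, and $4/7$ if it is extended. Since $c<1-1/e$, part (a) also shows that the guarantee obtained from \cite{aggarwal} cannot be derandomized, even though the whole instance is known.

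A particular instance may allow more than the worst case. Finding its best fraction is hard, in contrast with the fixed-deadline problem.

\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether a given instance has a schedule that meets the constant profile $4/5$, even when $T=2$ and all $\alpha_k=1$.
\end{theorem}

\section{Examples}
\label{sec:ex}

In both examples $\alpha_k=1$, and probabilities are given up to a common factor.

The first example shows that the conflict between deadlines arises even when all agents start together. There are $n$ locations with prior $1$ and $n$ with prior $b\in(0,1)$. There are $n$ agents with budget $1$ that see every location, and one agent with budget $n$ that sees only the first group. Then $F_1=n+b$ and $F_n=n(1+b)$.

The greedy schedule exhausts the first group in stage $1$ and ends with $n+b$. Its ratio at stage $n$ tends to $1/2$ as $n\to\infty$ and $b\to1$. A schedule that is optimal for stage $n$ collects only $1+nb$ in stage $1$. Its ratio there tends to $0$ as $n\to\infty$ and $b\to0$. With the constant profile $c$, our algorithm achieves at least $c$ at every stage for all $n$ and $b$.

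The second example traces the algorithm. Locations $A,B,C$ have priors $10,8,5$. For $t=1,2,3$, agent $t$ is on duty only in stage $t$. Agent $1$ sees all three locations, agent $2$ sees $A$, and agent $3$ sees $B$. Then $(F_1,F_2,F_3)=(10,18,23)$, and only agent $1$ has a choice of location.

\begin{center}
\begin{tabular}{l|ccc|c}
Agent 1 searches & $P_1$ & $P_2$ & $P_3$ & $\min_t P_t/F_t$\\ \hline
$A$ (greedy) & 10 & 10 & 18 & $5/9$\\
$B$ & 8 & 18 & 18 & $18/23$\\
$C$ (best for stage 3) & 5 & 15 & 23 & $1/2$
\end{tabular}
\end{center}

Take $\rho_t=3/5$ for all $t$. The schedule $S_1$ searches $A$, and $a_1=10$. In round $2$ we have $G_2(0,1)=8\ge6$, so the pointer stays at $0$, and $S_2$ searches $B$ and then $A$. In round $3$ we have $G_3(0,1)=5<6$, so the pointer moves to $1$. Next, $a_1+G_3(1,2)=10<10.8$, so it moves to $2$. The output extends $S_2$ and is the middle row, the only one that meets the profile.

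\section{Conclusion}
\label{sec:concl}

We studied deterministic search schedules for agents with limited visibility, known shifts and an unknown deadline, with detection depending only on the location. The attainable guarantees are exactly those that satisfy the pairwise condition \eqref{eq:cond}, and one polynomial-time algorithm achieves all of them.

Two questions remain open. First, the instance that forces \eqref{eq:cond} has agents that come on duty at different stages. If all agents start together, Theorem \ref{thm:main} still applies, but we do not know the best constant. Second, if detection depends on the agent as well as the location, then \eqref{eq:cond} is still necessary, but the matroid interpretation is lost. We do not know whether the condition remains sufficient.

\section*{Appendix}

{\bf Proof of Lemma \ref{lem:structure}:}

Let $C$ and $C'$ attain the minimum in \eqref{eq:union} for $(U,B)$ and $(U',B')$. Use $C\cap C'$ as a candidate for $(U\cup U',B\cap B')$, and $C\cup C'$ as a candidate for $(U\cap U',B\cup B')$. The two cardinality terms add up to $|B\setminus C|+|B'\setminus C'|$. A resource in both $U$ and $U'$ contributes $\rk_i(C\cap C')+\rk_i(C\cup C')\le\rk_i(C)+\rk_i(C')$. A resource in only one contributes $\rk_i(C\cap C')$, which is at most its original contribution. Hence
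\begin{multline}
\rk_{U\cup U'}(B\cap B')+\rk_{U\cap U'}(B\cup B')\\ \le\rk_U(B)+\rk_{U'}(B'). \label{eq:cross}
\end{multline}

For (a), let $B$ be the set of tasks that precede a task $e$, and let $B'=B\cup\{e\}$. For $U\subseteq U'$, \eqref{eq:cross} gives
\[
\rk_U(B')-\rk_U(B)\le\rk_{U'}(B')-\rk_{U'}(B).
\]
The greedy basis contains $e$ exactly when this increment is $1$. So $e\in J(U)$ implies $e\in J(U')$.

For (b), monotonicity follows from (a). Taking $B=B'$ in \eqref{eq:cross} shows that $\rk_U(B)$ is submodular in $U$. Finally, $v(U)=\int_0^\infty\rk_U(B_\theta)\,d\theta$, where $B_\theta$ is the set of tasks of weight greater than $\theta$. \done

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:time}:}

Each execution of Step 1a) is followed by an increase of $s$ or by the end of a round. There are therefore at most $2T$ executions, and $O(T^2)$ evaluations of $J$ and $v$ in all. Each evaluation takes polynomial time.

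In the shared model, the matroid of a stage is a union of rank-one matroids, one for each agent on duty. Lemma \ref{lem:structure} holds for any family of matroids, so we may add these single searches as resources one at a time. Start from $X_s$ and add the searches of stages $h,h-1,\ldots,s+1$. Maintain the greedy basis, and the number $x_{mk}$ of its tasks outside $X_s$ that agent $m$ performs at location $k$.

When a search is added, the rank grows by at most one. By Lemma \ref{lem:structure}(a), the new greedy basis is the old one together with the earliest task that can now be added. The possible locations of this task are found by the usual augmenting-path search. It starts at the agent of the new search, and moves from agent $m$ to location $k$ if $(m,k)\in\mathcal A$, and from $k$ to $m$ if $x_{mk}>0$. We take the earliest unused task at a reached location and augment along the path. By induction, the used tasks at each location form an initial segment, so one counter per location identifies the candidates.

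Each addition costs $O(|\mathcal A|)$. One sweep of cost $O(T+N|\mathcal A|)$ therefore gives all the values in Step 1a) and the allocation needed in Step 1c). One further sweep, forward in time from the empty set, gives all the $F_t$. \done

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:main}:}

Condition \eqref{eq:cond} and $\rho_t\le1$ give
\begin{equation}
\rho_t(1+\lambda_s)\le1\qquad(0\le s<t\le T). \label{eq:lam}
\end{equation}

Call every value ever taken by the pointer a \emph{checkpoint}, including $0$. The map $\pi$ is nondecreasing, and $\pi(h)$ is a checkpoint smaller than $h$. For a checkpoint $t>0$, let $t^-$ be the preceding checkpoint, so that $\pi(t)\le t^-$. Define
\[
\delta_t=\rho_tF_t-a_{t^-},\qquad \gamma_t=r_{t^-}-r_{\pi(t)}.
\]
If the pointer moved from $t^-$ to $t$ in round $h_t$, then \eqref{eq:test} says that
\begin{equation}
0\le G_{h_t}(t^-,t)<\delta_t. \label{eq:delta}
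\end{equation}
Below, sums and unions over $i$ range over positive checkpoints. For a checkpoint $t$, put
\[
Y_t=\bigcup_{i\le t}X_i,\qquad d_t=w(Y_t\setminus X_t).
\]
Thus $d_t$ is the weight of the discarded tasks, and $d_0=0$.

\vspace{4pt}
\emph{Claim 1. For every checkpoint $t>0$, we have $a_t\ge0$, $\gamma_t\ge0$ and}
\begin{equation}
r_t-r_{t^-}\ge\delta_t+c\gamma_t. \label{eq:growth}
\end{equation}

We use induction over the checkpoints. Let $s=t^-$. By the induction hypothesis and \eqref{eq:delta}, $a_s\ge0$, and $r$ is nonnegative and nondecreasing on the checkpoints up to $s$. Hence $0\le\gamma_t\le r_s$. Step 1d) gives $r_t=\lambda_t(F_t-r_s+\gamma_t)$, so
\[
r_t-r_s-\delta_t=\lambda_t\gamma_t+Q,
\]
where
\[
Q=(\lambda_t-\rho_t)F_t+a_s-(1+\lambda_t)r_s.
\]

Suppose that $\lambda_t<c$. Then $r_s=\lambda_sa_s\le ca_s$, that is, $a_s\ge(1+c)r_s$. Since $\lambda_t\ge\rho_t$, we get $Q\ge(c-\lambda_t)r_s\ge(c-\lambda_t)\gamma_t$. This proves \eqref{eq:growth}.

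Suppose that $\lambda_t\ge c$. By \eqref{eq:lam} and $\delta_t>0$,
\[
F_t\ge(1+\lambda_s)\rho_tF_t\ge(1+\lambda_s)a_s.
\]
Substituting this and $r_s=\lambda_sa_s$ into $Q$ gives
\[
Q\ge a_s\big[(\lambda_t-\lambda_s)+1-\rho_t(1+\lambda_s)\big]\ge0,
\]
which again proves \eqref{eq:growth}.

In both cases $\lambda_ta_t=r_t\ge\delta_t>0$, so $a_t>0$. This proves Claim 1.

\vspace{4pt}
\emph{Claim 2. Let $1\le h\le T$ and $s=\pi(h)$. For every checkpoint $q\le s$,}
\begin{equation}
v(Y_s\cup(q,h])\le w(X_h)+d_s+\sum_{q<i\le s}\delta_i. \label{eq:remove}
\end{equation}

Consider a checkpoint $i$ with $q<i\le s$. The pointer reached $i$ no later than round $h$, so $h_i\le h$. Hence $Y_s\cup(i,h]$ contains $X_{i^-}\cup(i,h_i]$. By submodularity and \eqref{eq:delta},
\[
v(Y_s\cup(i^-,h])-v(Y_s\cup(i,h])\le G_{h_i}(i^-,i)\le\delta_i.
\]
Summing over $i$ gives
\[
v(Y_s\cup(q,h])\le v(Y_s\cup(s,h])+\sum_{q<i\le s}\delta_i.
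\]
Submodularity also gives
\begin{align*}
v(Y_s\cup(s,h])&\le v(X_s\cup(s,h])+v(Y_s\setminus X_s)\\
&=w(X_h)+d_s.
\end{align*}
This proves Claim 2.

\vspace{4pt}
\emph{Claim 3. For every checkpoint $t$,}
\begin{equation}
d_t\le c\sum_{i\le t}\gamma_i. \label{eq:discard}
\end{equation}

We again use induction, the case $t=0$ being trivial. Let $s=\pi(t)$, let $s'\le t$ be the checkpoint that follows $s$, and let $q=\pi(s')$. Then $q\le s$ and $\gamma_{s'}=r_s-r_q$.

Every checkpoint $i$ with $s<i\le t$ has $q\le\pi(i)\le s$, because $\pi$ is nondecreasing. Therefore
\[
X_{\pi(i)}\cup(\pi(i),i]\ \subseteq\ Y_s\cup(q,t].
\]
By Lemma \ref{lem:structure}(a), $X_i\subseteq J(Y_s\cup(q,t])$. This basis also contains $Y_s$, so it contains all of $Y_t$. Thus $w(Y_t)\le v(Y_s\cup(q,t])$. Applying \eqref{eq:remove} with $h=t$, and then \eqref{eq:growth}, we obtain
\begin{equation}
d_t\le d_s+\sum_{q<i\le s}\delta_i\le d_s+r_s-r_q=d_s+\gamma_{s'}. \label{eq:step}
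\end{equation}

If $s'=t$, then $q=s$ and $\gamma_{s'}=0$, so \eqref{eq:discard} follows from the induction hypothesis. Otherwise $s'\le t^-$, and Claim 1 gives
\[
\gamma_t=r_{t^-}-r_s\ge r_{s'}-r_s\ge c\gamma_{s'}.
\]
Since $s'$ and $t$ are distinct checkpoints in $(s,t]$,
\[
c\sum_{s<i\le t}\gamma_i\ge c\gamma_{s'}+c\gamma_t\ge(c+c^2)\gamma_{s'}=\gamma_{s'}.
\]
With \eqref{eq:step} and the induction hypothesis for $s$, this proves Claim 3.

\vspace{4pt}
\emph{Completion of the proof.} Fix $h\ge1$ and let $s=\pi(h)$. Monotonicity of $v$, Claim 2 with $q=0$, and Claims 3 and 1 give
\begin{align}
F_h&\le v(Y_s\cup(0,h])\notag\\
&\le w(X_h)+\sum_{i\le s}(c\gamma_i+\delta_i)\le w(X_h)+r_s. \label{eq:final}
\end{align}
Hence $w(X_h)\ge a_h$ for every $h\ge1$, and this also holds for $h=0$.

Let $W_t$ be the weight that $S_h$ collects in its first $t$ stages. We show by induction on $h$ that $W_t\ge\rho_tF_t$ for all $t\le h$. For $t\le s$ this is the induction hypothesis, because $S_h$ extends $S_s$.

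For $s<t<h$, let $Z$ be the set of tasks that $S_h$ places in the stages $(t,h]$. Then $w(X_s)+w(Z)\le v(X_s\cup(t,h])$, so
\begin{align*}
W_t=w(X_h)-w(Z)&\ge w(X_s)+G_h(s,t)\\
&\ge a_s+G_h(s,t)\ge\rho_tF_t.
\end{align*}
The last inequality holds because no $t$ satisfied \eqref{eq:test} when round $h$ reached Step 1c).

For $t=h$, we have $r_s=\lambda_sa_s\le\lambda_sw(X_s)\le\lambda_sw(X_h)$. Then \eqref{eq:final} and \eqref{eq:lam} give
\[
\rho_hF_h\le\rho_h(1+\lambda_s)\,w(X_h)\le w(X_h)=W_h.
\]
Taking $h=T$ and using \eqref{eq:exec} completes the proof. \done

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:iff}:}

Sufficiency is Theorem \ref{thm:main}. Suppose that $\rho_t(1+\rho_s)>1$ for some $s<t$. Then $\rho_s>0$, and we can choose $b\in(0,\rho_s)$ with $\rho_t(1+b)>1$.

Take two locations with priors proportional to $1$ and $b$, and with $\alpha_1=\alpha_2=1$. Agent $1$ sees both and is on duty only in stage $s$. Agent $2$ sees only the first and is on duty only in stage $t$. Up to the common factor, $F_s=1$ and $F_t=1+b$.

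Since $b<\rho_s$, a schedule that meets $\rho$ must send agent $1$ to the first location. The second location is then never searched, so $P_t=1<\rho_tF_t$. \done

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:hard}:}

We reduce from the NP-complete problem \textsc{Partition} \cite{garey}: given positive integers with sum $2H$, decide whether some of them sum to $H$. Add the numbers $3H$ and $5H$ to the list. The new list has sum $10H$, and it has a sublist with sum $4H$ exactly when the original answer is yes.

For each number $z$ in the new list, create two locations with priors proportional to $2z$ and $z$. Create a stage-$1$ agent that sees both, and a stage-$2$ agent that sees only the first. Then $F_1=20H$ and $F_2=30H$.

Let $y$ be the sum of the numbers whose stage-$1$ agent searches its second location. Then $P_1\le20H-y$ and $P_2\le20H+y$, with equality if no agent is idle. The requirements $P_1\ge16H$ and $P_2\ge24H$ can therefore both be met exactly when $y=4H$ is possible. \done

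\end{document}
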